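\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}

\title{How much parallelism is needed to de-randomize online max-sat?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online max-sat, the best approximation ratio is $\frac23$ for deterministic algorithms and $\frac34$ for randomized ones. Pena and Borodin showed that a deterministic algorithm reaches $\frac34$ if it may maintain linearly many assignments in parallel. We ask how quickly the gap closes as the number $k$ of assignments grows. We show that, when the algorithm is told the weights and lengths of clauses, the best ratio is $\frac34-2^{-\Theta(k)}$, independently of the size of the formula. Our algorithm simply runs $k$ online algorithms side by side, while the matching inapproximation bound also allows assignments to be split and discarded. It follows that $\log\log\frac1\epsilon\pm O(1)$ random bits, or advice bits, are necessary and sufficient for a $\frac34-\epsilon$ approximation. The ratio $\frac34$ itself can be attained with a constant expected number of random bits, but not with a bounded number. Finally, we show that two assignments already give the ratio $\frac{5+\sqrt5}{10}\approx0.7236$.
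\end{abstract}

\section{Introduction}

For many online problems, randomized algorithms provably outperform deterministic ones. One way to measure this advantage is to let a deterministic algorithm build several solutions at once and return the best, and to ask how many solutions it needs in order to catch up. This number is called the \emph{width} of the algorithm. Pena and Borodin \cite{PB} studied width for bipartite matching and max-sat. For matching, they showed that constant width gives no asymptotic improvement at all.

In this paper we consider max-sat, where the variables arrive one at a time. At width 1 the best ratio is $\frac23$. Pena and Borodin obtained the ratio $\frac34$ with width linear in the number of variables, and proved that exceeding $\frac34$ by a constant requires exponential width. They left open whether any constant width beats $\frac23$, and whether some constant width reaches $\frac34$. We ask a quantitative question that includes both:
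\begin{center}
\emph{At what rate, if at all, does the best ratio of width $k$ algorithms approach $\frac34$?}
\end{center}
With $k$ equally likely assignments, every probability is a multiple of $\frac1k$, so one might expect a loss polynomial in $\frac1k$. We show that the loss is exponentially small in $k$, and no smaller.

We list our results next. Section~\ref{sec:prelim} defines the models and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} presents the general algorithm, the inapproximation bound and a width 2 algorithm, in that order. Section~\ref{sec:conclusion} gives some open problems.

\subsection{Our results}

All results are for input model 1 of \cite{PB}, the model of the known online $\frac34$ approximation algorithms.

\begin{itemize}
\item We give $k$ deterministic online algorithms for weighted max-sat whose \emph{average} value is a $\frac34-2^{-\Omega(k)}$ fraction of the optimum. The constants are large and we have not optimized them.

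\item We show that no width $k$ algorithm has a ratio above $\frac34-2^{-3k-33}$. This holds even if the algorithm may branch and cut, and even for satisfiable max-2-sat instances.

\item Hence a $\frac34-\epsilon$ approximation needs width $\Theta(\log\frac1\epsilon)$, and $\log\log\frac1\epsilon\pm O(1)$ random or advice bits.

\item The ratio $\frac34$ is attained with $O(1)$ random bits in expectation. It is also attained with width $O(\log W)$ when the weights are integers with a known total $W$.

\item We give a width 2 algorithm with ratio $\frac{5+\sqrt5}{10}\approx0.7236$. Thus one random bit closes more than two thirds of the gap between $\frac23$ and $\frac34$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{The max-sat problem}

An instance is a collection of nonempty clauses $C$ with weights $w_C\ge0$. No clause contains the same variable twice. We write $W$ for the total weight and $\OPT$ for the largest weight satisfied by an assignment. In max-2-sat all clauses have length at most 2. An algorithm has approximation ratio $\rho$ if it satisfies weight at least $\rho\cdot\OPT$ on every instance (in expectation, if it is randomized). The asymptotic ratio only takes into account instances with sufficiently many variables. We write $+1$ for true and $-1$ for false. Logarithms are in base 2.

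\subsection{Input and width models}

We use the models of \cite{PB}. The variables arrive in adversarial order. In \emph{input model 1}, a variable comes with the name, weight and length of each clause containing it, and with its sign in that clause. Model 2 also reveals the names of the other variables in these clauses, and model 3 reveals their signs as well.

A \emph{width-cut-$k$} algorithm holds at most $k$ assignments to the variables seen so far. When a variable arrives, it replaces them by at most $k$ assignments, each extending one of the old ones. At the end it returns the best assignment it holds. A \emph{width-$k$} algorithm must in addition extend every old assignment. A \emph{max-of-$k$} algorithm consists of $k$ deterministic online algorithms, and is the most restricted of the three. Since each of the $k$ algorithms can simulate the others, we may describe their decisions jointly.

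\subsection{Relation to advice and random bits}\label{sec:bits}

An algorithm that reads at most $b$ advice bits or fair random bits yields a max-of-$2^b$ algorithm with at least the same ratio, by trying all bit strings. Conversely, a max-of-$2^b$ algorithm can be run with $b$ advice bits. If its guarantee holds for the average of its assignments, then it can also be run with $b$ random bits.

\section{Related work}\label{sec:related}

The max-of-$k$ model goes back to Halld\'orsson et al.\ \cite{HIMT}. Online algorithms with a bounded number of random bits were studied by Reingold et al.\ \cite{RWS}. B\"ockenhauer et al.\ \cite{BKKK} gave a general method of replacing randomness by advice, but its number of bits grows with the input. For bipartite matching such growth is unavoidable: $(1\pm o(1))\log\log n$ bits are necessary \cite{PB} and sufficient \cite{BNW} to beat $\frac12$.

Chen et al.\ \cite{CFZ} proved that Johnson's max-sat algorithm \cite{J} has ratio $\frac23$, which is optimal for deterministic online algorithms \cite{PSWZ}. Poloczek and Schnitger \cite{PS} gave the first randomized online $\frac34$ approximation. Simpler ones are due to van Zuylen \cite{vZ} and Buchbinder et al.\ \cite{BFNS}. These algorithms use fresh randomness for every variable. Poloczek \cite{P} showed that $\frac34$ is optimal for randomized algorithms in input model 2, and Lalani \cite{L} recently extended this to input model 3.

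Poloczek et al.\ \cite{PSWZ} removed the randomness by making a second pass over the input. Pena and Borodin \cite{PB} removed it in one pass, even for submodular max-sat, using the method of Buchbinder and Feldman \cite{BF}. That method may add two assignments for every variable. We know of no earlier constant width algorithm with a ratio above $\frac23$.

Our potential function refines, clause by clause, the analyses that give the bound $\frac12\OPT+\frac14W$ in \cite{BFNS,PSWZ}. As in \cite{BF}, each step satisfies two inequalities, one for each value the optimum may give to the current variable. Our inapproximation bound starts from the construction in \cite[Theorem 2]{PB}, where a last variable decides whether pairs of clauses express equivalences or inequivalences. It also uses a rounding argument in the style of Beck and Fiala \cite{BeF}, and a calculation familiar from the analysis of online gradient descent \cite{Z}.

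\section{Max-sat width results}\label{sec:results}

We first set up a potential function framework that both of our algorithms use. We then prove the $\frac34-2^{-\Omega(k)}$ approximation and the matching inapproximation bound, and finally treat width 2.

\subsection{A potential function for parallel assignments}\label{sec:potential}

The assignments are indexed by a finite or countable set $J$. Assignment $j$ has a probability $\lambda_j$ and a parameter $\gamma_j\in(0,1]$. For a vector $f$ indexed by $J$, write $\av f=\sum_j\lambda_jf_j$. Products of vectors are taken coordinatewise. Fix an optimal assignment $\sigma$. At any time, a clause $C$ has the following attributes:
\begin{itemize}
\item $r$ is the number of its variables that have not yet arrived;
\item $A\subseteq J$ is the set of assignments that have not yet satisfied it, and $\mu=\av{\one_A}$;
\item $o=1$ if $\sigma$ makes one of its $r$ remaining literals true, and $o=0$ otherwise.
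\end{itemize}
Fix a threshold $0<\kappa<1$. A clause with $r\ge2$ is \emph{narrow} if $\mu\le\kappa$ and \emph{wide} otherwise. The potential $\Psi(C)$ is a budget for the probability that $C$ ends up unsatisfied:
\[
\begin{array}{l|ll}
 & o=1 & o=0\\ \hline
r=0 & & \mu\\
r=1 & \av{\one_A(1-\gamma)}/2 & \av{\one_A(1+\gamma)}/2\\
\text{narrow} & \av{\one_A(1+\gamma)}/4 & \av{\one_A(1+3\gamma)}/4
\end{array}
\]
Each of our algorithms will specify its own potential for wide clauses.

When a variable $x$ arrives, the algorithm picks $z\in\{\pm1\}^J$ and sets $x=z_j$ in assignment $j$. Only the clauses containing $x$ change their potential. Let $\omega\in\{\pm1\}$ stand for the unknown value $\sigma(x)$. For a clause $C$ in which $x$ has sign $s=s_C\in\{\pm1\}$, put
\[
\zeta=sz,\qquad \tau=s\omega .
\]
These are the values of its literal in our assignments and in $\sigma$. We use primes for attributes after the step. If $\tau=1$ then $o=1$; if $\tau=-1$ then $o=o'$; and if $r=1$ then $o'=0$. Let $D_C(z,\omega)$ be the smallest decrease of $\Psi(C)$ over the pairs $(o,o')$ that obey these rules. This quantity can be computed in input model 1. Call $z$ \emph{safe} if
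\[
\sum_{C\text{ containing }x}w_C\,D_C(z,\omega)\ge0\qquad\text{for both }\omega\in\{\pm1\}.
\]

\begin{algorithm}[ht]
\caption{Parallel Max-Sat}\label{alg}
\begin{algorithmic}[1]
\For{each arriving variable $x$}
\State Choose a safe vector $z\in\{\pm1\}^J$ by a fixed rule.
\State For each $j\in J$, set $x=z_j$ in assignment $j$.
\EndFor
\end{algorithmic}
\end{algorithm}

If a safe vector always exists, then $\sum_Cw_C\Psi(C)$ never increases. Its final value is the $\lambda$-average of the unsatisfied weight, which is therefore at most its initial value. The following bound will be used to show that safe vectors exist.

\begin{lemma}\label{lem:linear}
If $C$ has $r=1$ or is narrow, then $D_C(z,\omega)\ge c\,\av{\one_A(\zeta-\gamma\tau)}$, where $c=\frac12$ if $r=1$ and $c=\frac14$ if $C$ is narrow.
\end{lemma}
\begin{proof}
If $r=1$, the potential goes from $\av{\one_A(1-\gamma\tau)}/2$ to $\av{\one_A(1-\zeta)}/2$, and equality holds.

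A narrow clause either stays narrow or reaches $r'=1$. We show that the term of each $j\in A$ decreases by at least $(\zeta_j-\gamma_j\tau)/4$. If $\zeta_j=1$, a term of at least $(1+\gamma_j)/4$ disappears. If $\zeta_j=-1$ and $\tau=1$, the term goes from $(1+\gamma_j)/4$ to at most $(1+\gamma_j)/2$. If $\zeta_j=\tau=-1$, we need a decrease of at least $(\gamma_j-1)/4\le0$. The actual decrease is $0$ if $r\ge3$. If $r=2$, it is $(3\gamma_j-1)/4$ for $o=1$ and $(\gamma_j-1)/4$ for $o=0$.
\end{proof}

\subsection{De-randomizing with constant width}

\begin{theorem}\label{thm:upper}
Let $k\ge2\cdot10^8$ and $L=\lfloor k/80000\rfloor$. There is a max-of-$k$ algorithm for weighted max-sat in input model 1 whose assignments satisfy, on average, weight at least
\[
\tfrac12\OPT+\left(\tfrac14-2^{-L}\right)W\ \ge\ \left(\tfrac34-2^{-L}\right)\OPT .
\]
It uses $O(k2^k)$ arithmetic operations per occurrence of a literal.
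\end{theorem}

The proof has two ideas. First, clauses of length at least 3 have enough slack to absorb a small constant rounding error. High precision is then needed only at the first variable of a clause of length 2, and only for the single number $\av{\gamma z}$. Second, if a few of the $\gamma_j$ decrease geometrically, this number can be tuned with exponentially small error, even though all assignments are equally likely.

\begin{proof}
We work with slightly more general parameters, for later use. Let $\delta=10^{-4}$. Suppose that $J$ is divided into a group $G_0$ of size $N\ge10^8$ and groups $G_1,\dots,G_L$ of size 8, where $L=\infty$ is allowed. On $G_i$, the vectors $\lambda$ and $\gamma$ have constant values $\lambda^{(i)}$ and $\gamma^{(i)}$. Writing $\Gamma=\gamma^{(0)}$, we require
\begin{equation}\label{eq:system}
\av\gamma=\tfrac12,\qquad \av{\one_{J\setminus G_0}}\le\delta,\qquad
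\gamma^{(i)}\le\tfrac{\Gamma}{2}\ \text{ and }\ \lambda^{(i)}\gamma^{(i)}=2^{-i}\lambda^{(0)}\Gamma\quad(i\ge1).
\end{equation}
These conditions give $\frac12\le\Gamma\le\frac12+\delta$ and
\begin{equation}\label{eq:close}
\av{|\gamma-\tfrac12|}=2\av{\max(\tfrac12-\gamma,0)}\le\delta .
\end{equation}
For the theorem we take $N=k-8L$, $\lambda_j=1/k$ and $\gamma^{(i)}=2^{-i}\Gamma$, with $\Gamma$ determined by $\av\gamma=\frac12$.

Let $\eta=2^{-L}$ and $\kappa=\frac1{32}$. Wide clauses get the following potential:
\[
\begin{array}{l|ll}
 & o=1 & o=0\\ \hline
\text{length }2 & 1/4+\eta & 3/4+\eta\\
\text{length}\ge3,\ r=2 & \kappa+\mu/4 & \kappa+9\mu/16\\
\text{length}\ge3,\ r\ge3 & \kappa+7\mu/32 & \kappa+9\mu/16
\end{array}
\]
Initially, a clause has potential at most $\frac14+\eta$ if $\sigma$ satisfies it, and at most $\frac34+\eta$ otherwise. So if safe vectors always exist, the average satisfied weight is at least
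\[
W-\tfrac14\OPT-\tfrac34(W-\OPT)-\eta W=\tfrac12\OPT+(\tfrac14-\eta)W .
\]
For $|J|=k$, exhaustive search finds a safe vector in the stated time. We prove existence by drawing $z$ at random, passing the rounding error of each group on to the next.

\begin{lemma}\label{lem:round}
For every $m\in[-1,1]$ there is a random $z\in\{\pm1\}^J$ such that
\begin{enumerate}
\item[(i)] $\E z_j=m\gamma_j/\Gamma$ for all $j$;
\item[(ii)] $|\av{\gamma(z-\E z)}|\le\eta$ in every outcome;
\item[(iii)] $\E\,|\av{\one_A(z-m)}|\le4\delta$ for every fixed $A\subseteq J$.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat the groups in order. Given a target $p_i\in[-1,1]$ for $G_i$, round $|G_i|(1+p_i)/2$ up or down at random, preserving its mean. Give the value $+1$ to a uniformly random subset of $G_i$ of that size, and $-1$ to the rest. Let $e_i=\sum_{j\in G_i}(z_j-p_i)$. Then $|e_i|<2$. Conditioned on the earlier groups, $\E z_j=p_i$ for $j\in G_i$, $\E e_i=0$ and $\E e_i^2\le1$. The targets are
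\[
p_0=m,\qquad p_i=m\gamma^{(i)}/\Gamma-e_{i-1}/4\quad(i\ge1).
\]
They lie in $[-1,1]$ by \eqref{eq:system}. Since $\E e_{i-1}=0$, we get (i).

For $i\ge1$ we have $\sum_{j\in G_i}(z_j-\E z_j)=e_i-2e_{i-1}$. Hence
\[
\av{\gamma(z-\E z)}=\lambda^{(0)}\Gamma\Big(e_0+\sum_{i=1}^L2^{-i}(e_i-2e_{i-1})\Big).
\]
This telescopes to $\lambda^{(0)}\Gamma2^{-L}e_L$, or to $0$ if $L=\infty$, which proves (ii).

On $G_0$, each $z_j$ has mean $m$ and variance at most 1, and all pairs have the same covariance $v$. Since $N(N-1)v\le\E e_0^2\le1$, the sum of $z_j$ over $A\cap G_0$ has variance at most $N+1$. As $\lambda^{(0)}\le1/N$, the group $G_0$ contributes at most $\sqrt{N+1}/N\le2\delta$ to (iii). The other groups together contribute at most $2\delta$.
\end{proof}

\begin{lemma}\label{lem:force}
For each clause $C$ containing the arriving variable, there is a continuous function $g_C$ on $[-1,1]$ with the following property. Let $m\in[-1,1]$, let $t=s_Cm$, and draw $z$ as in Lemma~\ref{lem:round}. Then for both values of $\omega$,
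\[
D_C(z,\omega)\ge g_C(t)(t-\Gamma\tau)+X_C,
\]
where the random variable $X_C$ does not depend on $\omega$ and $\E X_C\ge0$.
\end{lemma}
\begin{proof}
\emph{Case 1: $r=1$ or $C$ is narrow.} We have $\E\zeta=t\gamma/\Gamma$. By Lemma~\ref{lem:linear}, we may take $g_C=c\av{\one_A\gamma}/\Gamma$ and $X_C=c\av{\one_A(\zeta-\E\zeta)}$.

\medskip
\emph{Case 2: $C$ is wide and has length 2.} Here $A=J$. If $o=1$, the new potential is at most $\av{(1-\zeta)(1+\gamma\tau)}/4$. If $o=0$, then $\tau=-1$. Compared with $o=1$, the old potential is then larger by $\frac12$ and the new one is larger by $\av{\gamma(1-\zeta)}/2\le\frac12$. So in all cases
\[
D_C\ge\tfrac14+\eta-\tfrac14\av{(1-\zeta)(1+\gamma\tau)}
=\eta+\tfrac14\big(\av\zeta-\tfrac\tau2+\tau\av{\gamma\zeta}\big).
\]
Put $u=t/\Gamma$ and $X_C=\av{\zeta-\E\zeta}/4$. By (i), $\av{\E\zeta}=u/2$. By (ii), $\av{\gamma\zeta}$ is within $\eta$ of $u\av{\gamma^2}$. Therefore
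\[
4(D_C-X_C)\ge\tfrac u2-\tfrac\tau2+\tau u\av{\gamma^2}
=\big(\tfrac12-u\av{\gamma^2}\big)(u-\tau)+u^2\av{\gamma^2}.
\]
The last term is nonnegative, so we may take $g_C(t)=\big(\frac12-t\av{\gamma^2}/\Gamma\big)/(4\Gamma)$.

\medskip
\emph{Case 3: $C$ is wide and has length at least 3.} Write the old potential as $\kappa+\psi\mu$. If $r=2$, then by \eqref{eq:close} the new potential is at most $\delta/2+\psi'\mu'$, with $\psi'$ as in the table below. If $r\ge3$, it is at most $\kappa+\psi'\mu'$. This includes the possibility that $C$ becomes narrow, since its potential is then at most $\mu'\le\kappa$. The table also defines a constant $c$, and lists $a=(\psi'-c\tau)/2$.
\[
\begin{array}{ll|ccccc}
 & & \psi & \psi' & c & a & (a+c)^2/(4c)\\ \hline
r=2 & \tau=1 & 1/4 & 3/4 & 1/4 & 1/4 & 1/4\\
 & \tau=-1,\ o=1 & 1/4 & 1/4 & 1/4 & 1/4 & 1/4\\
 & \tau=-1,\ o=0 & 9/16 & 3/4 & 1/4 & 1/2 & 9/16\\ \hline
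r\ge3 & \tau=1 & 7/32 & 9/16 & 5/32 & 13/64 & 529/2560\\
 & \tau=-1,\ o=1 & 7/32 & 1/4 & 5/32 & 13/64 & 529/2560\\
 & \tau=-1,\ o=0 & 9/16 & 9/16 & 5/32 & 23/64 & 1089/2560
\end{array}
\]
For every $t$,
\[
\psi-\psi'\,\frac{1-t}2-c(1-t)\Big(t-\frac\tau2\Big)=\psi-(1-t)(a+ct)\ge\psi-\frac{(a+c)^2}{4c}.
\]
The right side is $0$ if $r=2$, and more than $\frac1{100}$ if $r\ge3$. Thus we have a surplus of $\kappa-\delta/2$ if $r=2$, and of at least $\mu/100$ if $r\ge3$. Both exceed $\kappa/100=1/3200$. With $g_C(t)=c\mu(1-t)$, this gives
\[
D_C\ge g_C(t)\Big(t-\frac\tau2\Big)+\frac1{3200}-\Big|\mu'-\mu\,\frac{1-t}2\Big| .
\]
Since $0\le g_C\le\frac12$, replacing $\tau/2$ by $\Gamma\tau$ costs at most $\delta/2$. Since $\mu'=\av{\one_A(1-\zeta)}/2$, the absolute value equals $\frac12|\av{\one_A(z-m)}|$. So we may take
\[
X_C=\tfrac1{3200}-\tfrac\delta2-\tfrac12|\av{\one_A(z-m)}| .
\]
By (iii), $\E X_C\ge\frac1{3200}-\frac52\delta>0$.
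\end{proof}

To finish the proof of the theorem, let $F(m)=\sum_Cw_Cs_Cg_C(s_Cm)$, summing over the clauses that contain the arriving variable. By Lemma~\ref{lem:force},
\[
\sum_Cw_CD_C(z,\omega)\ge F(m)(m-\Gamma\omega)+\sum_Cw_CX_C .
\]
If $F(1)\ge0$, take $m=1$. Otherwise, if $F(-1)\le0$, take $m=-1$. In the remaining case the continuous function $F$ has a zero, which we take as $m$. In each case $F(m)(m-\Gamma\omega)\ge0$ for both $\omega$. Some outcome $z$ has $\sum_Cw_CX_C\ge0$, and this $z$ is safe.
\end{proof}

There are two ways to remove the error term entirely.

\begin{corollary}\label{cor:integer}
For every $W_0\ge2$ there is a max-of-$O(\log W_0)$ algorithm with ratio $\frac34$ on all instances with integer weights and $W\le W_0$.
\end{corollary}
\begin{proof}
Choose $k$ with $2^L>4W_0$. The best assignment satisfies an integer weight $V$ with $4V>2\OPT+W-1$. Hence $4V\ge2\OPT+W\ge3\OPT$.
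\end{proof}

\begin{corollary}\label{cor:expected}
There is a randomized online algorithm in input model 1 with ratio $\frac34$ that uses fewer than 28 fair random bits in expectation.
\end{corollary}
\begin{proof}
Take $L=\infty$, $N=2^{27}-16$ and $\lambda^{(0)}=2^{-27}$. For $i\ge1$ take $\lambda^{(i)}=2^{1-i}\lambda^{(0)}$ and $\gamma^{(i)}=\Gamma/2$, with $\Gamma$ determined by $\av\gamma=\frac12$. Then \eqref{eq:system} holds and $\eta=0$. It suffices to draw $j$ from $\lambda$ at the start and follow assignment $j$ of Algorithm~\ref{alg}.

To draw $j$, use 27 bits to choose either an element of $G_0$ or one of 16 further outcomes. Each of the 8 positions within a group corresponds to two of these further outcomes. If one of them occurs, choose group $i\ge1$ with probability $2^{-i}$, at an expected cost of two more bits.
\end{proof}

As in \cite{PB}, the online model puts no limit on computation, and we claim no running time bound for Corollary~\ref{cor:expected}.

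\subsection{A matching width inapproximation bound for max-2-sat}

\begin{theorem}\label{thm:lower}
For every $k\ge1$, no width-cut-$k$ algorithm in input model 1 has an asymptotic approximation ratio greater than $\frac34-2^{-3k-33}$. This holds for satisfiable max-2-sat instances, even if the algorithm knows $W$ and the number of variables.
\end{theorem}

The adversary presents pairs of opposing clauses with slightly unequal weights, using many different weight ratios. The algorithm has only $2^k$ responses to a variable, so it responds imprecisely to a large share of these ratios, and the last variable exploits this. However, some assignments could gain more than they lose by favouring the heavier clause of each pair. To cancel this gain, the adversary links each variable to a small representative sample of earlier variables.

\begin{proof}
The notation in this proof is independent of the previous subsections. Let
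\[
q=2^{k+10},\qquad R=q^2,\qquad M=2^kR,\qquad K_i=R+i\quad(1\le i\le R).
\]
The variables arrive in levels $1,\dots,R$, followed by a last variable $y$. Level $i$ has $n_i$ variables, where $n_R\ge kR$ is an arbitrarily large integer and $n_i=MqK_in_{i+1}$ for $i<R$. Each variable $v$ of level $i$ introduces the two clauses
\[
v\vee\ell_v\ \text{ of weight }\frac{K_i+1}{n_i},\qquad\quad
\overline v\vee\overline{\ell_v}\ \text{ of weight }\frac{K_i-1}{n_i}.
\]
Here $\ell_v$ is a literal of a later variable. In input model 1, the adversary may choose it after $v$ has been processed. The only other clause is $\overline y$, of weight $8q$. The formula is satisfiable: set $y=-1$, and set $v=-\ell_v$ in reverse order of arrival. Its total weight is $W=3R^2+R+8q\le4R^2$.

Checking the four cases shows that an assignment $a$ leaves weight
\[
\frac{K_i+a(\ell_v)\big(K_ia(v)-1\big)-a(v)}{2n_i}
\]
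unsatisfied in the pair introduced by $v$. So the total unsatisfied weight $U(a)$ obeys
\begin{equation}\label{eq:excess}
2\Big(U(a)-\frac W4\Big)=\sum_{i=1}^R\ \sum_{v\text{ in level }i}\frac{a(\ell_v)\big(K_ia(v)-1\big)-a(v)}{n_i}+8q\Big(a(y)+\frac12\Big).
\end{equation}
We write $\bar a_i$ for the average of $a$ over level $i$.

\medskip
\emph{Linking the levels.} Consider the $k$ assignments held at the end of a level $h<R$, repeating some if there are fewer. The \emph{type} of a variable is its vector of values in these assignments. List the variables of level $h$ by type, and deal them cyclically into $qK_hn_{h+1}$ piles, each of size $M$. The number of variables of a given type in a pile differs by less than 1 from its average over all piles. Hence, for each of the $k$ assignments, its average on each pile is within $2^k/M=1/R$ of its average on the level. Every assignment held later extends one of these $k$, so it has the same property.

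To each variable $v$ of each level $i>h$, allot $n_{h+1}/n_i$ piles, using no pile twice. Call their union $B(v,h)$, and set $\ell_w=v$ for all $w\in B(v,h)$. This uses $(R-h)n_{h+1}$ piles, which is at most half of them. The variables of levels $1,\dots,R$ that lie in no set $B(v,h)$ are called \emph{free}. At least half of every level is free.

Let $a$ be any final assignment of the algorithm. Since $|B(v,h)|=n_h/(qK_hn_i)$,
\[
\sum_{w\in B(v,h)}\frac{a(\ell_w)\big(K_ha(w)-1\big)}{n_h}
=\frac{a(v)}{qn_i}\Big(\frac{1}{|B(v,h)|}\sum_{w\in B(v,h)}a(w)-\frac1{K_h}\Big)
\ge\frac{a(v)\bar a_h-2/R}{qn_i}.
\]
Let $S=\sum_i\bar a_i$. Summing these bounds, and adding all the terms $-a(v)/n_i$ of \eqref{eq:excess}, gives
\begin{equation}\label{eq:cancel}
-S+\frac1q\sum_{h<i}\Big(\bar a_h\bar a_i-\frac2R\Big)
\ \ge\ -S+\frac{S^2-R}{2q}-\frac Rq
\ =\ \frac{(S-q)^2}{2q}-2q\ \ge\ -2q .
\end{equation}

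\emph{The last variable.} For each free $v$, the adversary sets $\ell_v=\xi_vy$ with a sign $\xi_v\in\{\pm1\}$. Let $i(v)$ be the level of $v$, and let $a_1,\dots,a_k$ be the assignments held just before $y$ arrives. Define
\[
T_j(\xi)=\sum_{v\text{ free}}\xi_v\,\frac{K_{i(v)}a_j(v)-1}{n_{i(v)}}\qquad(1\le j\le k).
\]

\begin{lemma}\label{lem:signs}
There are signs $\xi_v$ such that $|T_j(\xi)+8q|\le q$ for all $j$.
\end{lemma}
\begin{proof}
First allow $\xi_v\in[-1,1]$. The vectors $(T_1(\xi),\dots,T_k(\xi))$ then form a compact convex set that is symmetric about the origin. We claim that it contains $(-8q,\dots,-8q)$. By the separating hyperplane theorem, it is enough to show that every $\nu\in\mathbb R^k$ satisfies
\begin{equation}\label{eq:support}
\sum_{v\text{ free}}\frac1{n_{i(v)}}\Big|K_{i(v)}\sum_j\nu_ja_j(v)-\sum_j\nu_j\Big|\ \ge\ 8q\,\Big|\sum_j\nu_j\Big| .
\end{equation}
This is trivial if $\sum_j\nu_j=0$, so by scaling we may assume that $\sum_j\nu_j=1$.

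As $v$ varies, $\sum_j\nu_ja_j(v)$ takes at most $2^k$ values. Let $\theta=2^{-k-5}$, and say that such a value $p$ \emph{fits} level $i$ if $|K_ip-1|<\theta$. If $p$ fits some level, then $p>1/(4R)$, because $K_i\le2R$. The integers $K_i$ of the levels that it fits then lie in an interval of length $2\theta/p<8\theta R$. So at most $2^k(8\theta R+1)\le R/2$ levels are fitted by some value. Every other level contributes at least $\theta/2$ to the left side of \eqref{eq:support}. That side is therefore at least $\theta R/4=8q$, which proves the claim.

Now take a vertex of the nonempty polytope given by $-1\le\xi_v\le1$ and the $k$ equations $T_j(\xi)=-8q$. At most $k$ of its coordinates are not $\pm1$. Rounding each of them to a nearest sign changes each $T_j$ by at most $k(2R+1)/n_R\le3\le q$.
\end{proof}

The adversary presents $y$ with these signs. Any final assignment $a$ extends some $a_j$. By \eqref{eq:excess}, \eqref{eq:cancel} and Lemma~\ref{lem:signs},
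\[
2\Big(U(a)-\frac W4\Big)\ge-2q+4q+a(y)\big(T_j(\xi)+8q\big)\ge q .
\]
Since $\OPT=W\le4R^2$, the ratio achieved is at most $\frac34-\frac q{8R^2}=\frac34-2^{-3k-33}$.
\end{proof}

The weights above are rational, so the bound also holds for unweighted formulas with repeated clauses. Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with Section~\ref{sec:bits}, answer the question in the introduction.

\begin{corollary}
Let $0<\epsilon\le\frac14$. In input model 1, the least $k$ that permits a $\frac34-\epsilon$ approximation is $\Theta(\log\frac1\epsilon)$ in each of the max-of-$k$, width-$k$ and width-cut-$k$ models. The least number of advice bits, and the least worst-case number of fair random bits, are both $\log\log\frac1\epsilon\pm O(1)$. No constant width, and no bounded number of bits, gives the ratio $\frac34$.
\end{corollary}

\subsection{A width 2 approximation algorithm}

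Pena and Borodin proposed a width 2 version of Johnson's algorithm as a candidate for reaching $\frac34$, or at least beating $\frac23$. Their candidate works in input model 1, so by Theorem~\ref{thm:lower} it cannot reach $\frac34$. We now show that a different width 2 algorithm does beat $\frac23$.

\begin{theorem}\label{thm:two}
There is a max-of-2 algorithm for weighted max-sat in input model 1 whose two assignments satisfy, on average, weight at least $\frac{5+\sqrt5}{10}\OPT$. It uses $O(1)$ arithmetic operations per occurrence of a literal.
\end{theorem}
\begin{proof}
Use Algorithm~\ref{alg} and the notation of Section~\ref{sec:potential}, with $\lambda_1=\lambda_2=\frac12$, $\gamma_1=\gamma_2=\gamma=1/\sqrt5$ and $\kappa=\frac12$. Let $\beta=(1-\gamma)/2$. A wide clause now has $\mu=1$. We give it potential $\beta$ if $o=1$ and $2\beta$ if $o=0$. The initial potential is at most $\beta\,\OPT+(W-\OPT)$, and $1-\beta=\frac{5+\sqrt5}{10}$. So it remains to show that a safe vector always exists.

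For $m\in\{-1,0,1\}$, let $z$ be uniformly random subject to $\av z=m$. For a clause $C$ containing the arriving variable, let $t=s_Cm$. Put $P=(3-5\gamma)/4$ and $Q=(5\gamma-1)/4$. If $C$ is wide, then $D_C$ has the following values, where the identities use $5\gamma^2=1$:
\[
\begin{array}{l|ll}
 & r=2 & r\ge3\\ \hline
t=1 & \beta=(1+\gamma)P & \beta=(1+\gamma)P\\
t=0,\ \tau=1 & (1-3\gamma)/4=-\gamma P & (3-7\gamma)/8\ge-\gamma P\\
t=0,\ \tau=-1 & (1-\gamma)/4=\gamma Q & (3-5\gamma)/8\ge\gamma P\\
t=-1,\ \tau=1 & -\gamma=-(1+\gamma)Q & -\beta=-(1+\gamma)P\\
t=-1,\ \tau=-1 & (1-3\gamma)/2=-(1-\gamma)Q & 0\ge-(1-\gamma)P
\end{array}
\]
Define $g_C$ on $\{\pm1\}$ as follows. For a wide clause with $r=2$, let $g_C(1)=P$ and $g_C(-1)=Q$. For a wide clause with $r\ge3$, let $g_C=P$. For any other clause let $g_C=c\mu$, with $c$ as in Lemma~\ref{lem:linear}. Let $e$ be the sign of $2m+\omega$. The table and Lemma~\ref{lem:linear} give
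\[
D_C(z,\omega)\ge g_C(s_Ce)(t-\gamma\tau)+X_C,
\]
where $X_C=0$ for wide clauses and $X_C=c\av{\one_A(\zeta-t)}$ otherwise. In both cases $X_C$ has mean zero and does not depend on $\omega$. With $F(e)=\sum_Cw_Cs_Cg_C(s_Ce)$, we obtain
\[
\sum_Cw_CD_C(z,\omega)\ge F(e)(m-\gamma\omega)+\sum_Cw_CX_C .
\]
If $F(1)\ge0$, take $m=1$, so that $e=1$. Otherwise, if $F(-1)\le0$, take $m=-1$, so that $e=-1$. In the remaining case $F(1)<0<F(-1)$, and we take $m=0$, so that $e=\omega$. In each case $F(e)(m-\gamma\omega)\ge0$ for both $\omega$. Some outcome $z$ has $\sum_Cw_CX_C\ge0$, and it is safe.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conclusion}

We showed that $k$ parallel online assignments achieve the ratio $\frac34-2^{-\Theta(k)}$ for max-sat in input model 1, and that branching and cutting can only affect the constant in the exponent. The constants in our two bounds are far apart. It would be interesting to find the true exponent, and the exact ratio for $k=2$.

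Our algorithms also work in input models 2 and 3, but the inapproximation bound depends on hiding the second variable of each clause. Can constant width reach $\frac34$ when that variable is revealed? The hard instances are also very large compared with $k$, so we do not know whether the width in Corollary~\ref{cor:integer} is optimal.

Finally, the linear width algorithm of \cite{PB} applies to submodular max-sat, whereas our potential treats each clause separately. We leave open how much width a $\frac34-\epsilon$ approximation needs for that problem.

\end{document}
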